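# On Finding a Generalized Lowest Rank Solution under Gaussian Constraints: A Semi-definite Algorithm and a Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized rank of a positive semi-definite matrix is the sum of the ranks of its $N$ diagonal blocks, whose sizes are fixed in advance. We study its minimization under $m$ Gaussian linear constraints. Let $\nu_R$ be the Euclidean norm of the list of the $R^2$ largest block sizes. We show that if $m\ge C(R\nu_R+R^2\log(eN))$, then with high probability a linearly convergent sequence of semi-definite programs of polynomial size finds every solution of generalized rank at most $R$. The logarithm is not needed when $R^2\ge N$. For $R=N$ and blocks of size $d\ge N$, this takes order $N^{3/2}d$ constraints, whereas trace minimization needs order $N^2d$ and uniqueness holds from order $Nd$. We also prove a lower bound, valid without noise, for estimators that are polynomials of degree $D$ in the constraint matrices. For all block sizes and all $R$, it matches the upper bound up to a factor $\log(eN)$ and a fixed power of $2D$.

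**Keywords.** Generalized rank minimization; Semi-definite programming; Gaussian measurements; Low-degree polynomials.

## 1 Introduction

Rank minimization under linear constraints is NP-hard, but it becomes tractable when the constraints are random and sufficiently many. By the work of Recht, Fazel and Parrilo [15] and of Candès and Plan [3], nuclear norm minimization recovers every $n\times n$ matrix of rank $R$ from $O(Rn)$ Gaussian constraints. This is the order of the number of parameters, so efficient computation costs at most a constant factor in the number of constraints.

Sim [17] introduced a common generalization of rank and cardinality minimization. The matrix is partitioned into blocks of sizes $n_1\ge\dots\ge n_N$, and the sum of the ranks of the diagonal blocks is minimized over a linear semi-definite feasibility problem. He proposed concave programs for this problem and left their efficient solution open. It is natural to ask what becomes of the results of [3, 15] in this setting.

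A matrix of generalized rank $R$ has only $O(R(R+n_1))$ parameters. However, replacing each rank by a trace gives the trace of the whole matrix, which ignores the blocks and needs order $Rn$ constraints. Standard estimates, as in [4], give $O(R^2(n_1+\log N))$ for minimizing the sum of the nuclear norms of all $N^2$ blocks. We know of no earlier efficient guarantee that improves on the smaller of these two bounds by more than a logarithm. Blocks of size one correspond to bisparse matrices, which are studied in [8, 14].

In this paper, we show that the relevant quantity is neither the sum nor the maximum of the block sizes, but their Euclidean norm. Put

$$
\nu_R=\Big(\sum_{k\le \min\{N,R^2\}}n_k^2\Big)^{1/2},\qquad
m_R=\begin{cases}R\nu_R+R^2, & N\le R^2,\\ R\nu_R+R^2\log(eN), & N>R^2.\end{cases}\tag{1}
$$

In Section 2, we give a sequence of semi-definite programs that, with high probability, recovers all matrices of generalized rank at most $R$ from $O(m_R)$ Gaussian constraints. The guarantee is stable under noise and involves no condition number. It improves on both bounds above by a factor as large as $\sqrt N$. In Section 3, we show that polynomial estimators of polylogarithmic degree do essentially no better than the zero matrix when $m$ is below $m_R$ by a suitable polylogarithmic factor. This is evidence that the generalized problem, unlike the ordinary one, has a polynomial gap between uniqueness and efficient recovery. Section 4 concludes the paper.

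Several ideas come from work on tensors. Barak and Moitra [2] used the complexity of a semi-definite norm to prove recovery. Certificates that centre and rearrange a square appear in [2, 11], and our truncation is an analogue of the one in [5]. A computational gap for tensor regression is studied in [13], and a logarithm also disappears at sparsity $\sqrt n$ in sparse principal component analysis [6]. The low-degree model of estimation, and the use of cumulants in it, are due to Schramm and Wein [16]; see also [18]. The main additional tools here are a moment comparison for blockwise Kronecker products (Lemma 2.1) and a cumulant criterion for noiseless linear constraints (Proposition 3.1).

### 1.1 Notations and Definitions

We write $S^n$ for the real symmetric matrices of order $n$, with inner product $\langle X,Y\rangle=\mathrm{Tr}(XY)$, and $S^n_+$ for the positive semi-definite ones. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants, which may change from line to line.

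Fix $n=n_1+\dots+n_N$ with $n_1\ge\dots\ge n_N\ge1$, and an integer $1\le R\le n$. The blocks of a matrix $X$ are $X_{kl}$, and $\mathcal D(X)$ is its block diagonal part. For $X\in S^n$, define

$$
\mathrm{gr}(X)=\sum_{k=1}^N\mathrm{rank}\,(X_{k1}\ \cdots\ X_{kN}),\qquad \Sigma_R=\{X\in S^n\mid \mathrm{gr}(X)\le R\}.
$$

If $X\in S^n_+$, then $\mathrm{gr}(X)=\sum_k\mathrm{rank}(X_{kk})$. We have $X\in\Sigma_R$ if and only if $X=PXP$ for a block diagonal orthogonal projection $P$ of rank at most $R$. The set $\Sigma_R$ is a closed cone, and $\Sigma_R-\Sigma_R\subseteq\Sigma_{2R}$.

A *Gaussian matrix* has independent $N(0,1)$ entries. If $\Gamma$ is one, of size $a\times a'$, then it is standard that

$$
\mathbb E\|\Gamma\|^{2q}\le \big(C(a+a'+q)\big)^q,\qquad q\ge1.\tag{2}
$$

For $\Gamma$ of size $n\times n$, the matrix $(\Gamma+\Gamma^T)/2$ is a standard Gaussian vector in $S^n$. Throughout, $A_1,\dots,A_m$ are independent standard Gaussian vectors in $S^n$, and $\mathcal A(X)=(\mathrm{Tr}(A_iX))_{i\le m}$.

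The $h$-th cumulant tensor of a random vector $x$ is $\kappa_h(x)$. A *flattening* of a tensor is the matrix obtained by dividing its positions into a left set and a right set. It is *two-sided* if both sets are nonempty. Otherwise its operator norm is the Frobenius norm of the tensor.

## 2 Main Results

The problem of [17] is

$$
\begin{array}{ll}\min&\sum_{k=1}^N\mathrm{rank}(X_{kk})\\ \text{subject to}&\mathcal A(X)=b,\\ &X\in S^n_+.\end{array}\tag{3}
$$

We first construct a computable norm that takes the blocks into account. Let $\mathcal B=S^{n_1}\oplus\dots\oplus S^{n_N}$ be the space of block diagonal symmetric matrices. For $G\in S^n$, let $T_G$ be the self-adjoint operator $P\mapsto\mathcal D(GPG)$ on $\mathcal B$. An operator $W$ on $\mathcal B$ has blocks $W_{kl}:S^{n_l}\to S^{n_k}$. With $s=2R$, define

$$
\mathcal W=\Big\{W\succeq0\ \Big|\ \mathrm{Tr}\,W\le s,\ \ \langle I,W(I)\rangle\le s^2,\ \ \sum_{k,l}\|W_{kl}\|_*\le s^2\Big\},
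$$

$$
\mathcal K=\big\{H\in S^n\ \big|\ \text{for some }W\in\mathcal W,\ \ \langle G,H\rangle^2\le\langle W,T_G\rangle\ \text{ for all }G\in S^n\big\}.
$$

**Proposition 2.1** *The set $\mathcal K$ is the unit ball of a norm $\|\cdot\|_{\mathcal K}$, and $\|H\|_{\mathcal K}\le\|H\|_F$ for $H\in\Sigma_{2R}$. The inequality $\|H\|_{\mathcal K}\le\tau$ has a semi-definite representation of size polynomial in $n$.*

**Proof:** For $\tau\ge0$, we have $H\in\tau\mathcal K$ if and only if, for some $W\in\tau\mathcal W$, the quadratic form

$$
(a,G)\mapsto \tau a^2+2a\langle G,H\rangle+\langle W,T_G\rangle
$$

on $\Re\oplus S^n$ is positive semi-definite. This is a linear matrix inequality in $(\tau,H,W)$. The condition $W\in\tau\mathcal W$ also has a semi-definite representation of polynomial size. Hence $\mathcal K$ is convex, and it is clearly compact and symmetric.

Let $H\in\Sigma_{2R}$ with $\|H\|_F\le1$. Write $H=PHP$, where the blocks of the projection $P$ have ranks $r_k$ with $\sum_k r_k\le s$. Take $W=\langle P,\cdot\rangle P$. The three quantities bounded in the definition of $\mathcal W$ equal $\sum r_k$, $(\sum r_k)^2$ and $(\sum\sqrt{r_k})^2$, so $W\in\mathcal W$. Moreover,

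$$
\langle G,H\rangle^2=\langle PGP,H\rangle^2\le\mathrm{Tr}(GPGP)=\langle W,T_G\rangle .
$$

Thus $H\in\mathcal K$. Since $\Sigma_2$ spans $S^n$, the set $\mathcal K$ has nonempty interior. **QED**

To bound the size of $\mathcal K$, we need a lemma on random matrices. For matrices $\Gamma,\Gamma'$ with the same block structure, let $\Gamma*\Gamma'$ be the matrix with blocks $\Gamma_{kl}\otimes\Gamma'_{kl}$. For a set $I$ of block indices, put $\nu(I)=\lceil(\sum_{k\in I}n_k^2)^{1/2}\rceil$. The lemma lets us replace all the blocks in $I$ by one block of size $\nu(I)$.

**Lemma 2.1** *Let $\Gamma_1,\Gamma_2,\dots$ be independent Gaussian matrices, where $\Gamma_a$ has block rows indexed by $I_a$ and block columns indexed by $J_a$. Let $(\Gamma'_a)$ be an independent copy of this family. Let $\tilde\Gamma_a$ be independent Gaussian matrices of sizes $\nu(I_a)\times\nu(J_a)$. Let $w$ be a word in the matrices and their transposes in which, cyclically, the column index set of each factor is the row index set of the next. Then*

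$$
\mathbb E\,\mathrm{Tr}\,w(\Gamma_1*\Gamma_1',\Gamma_2*\Gamma_2',\dots)\le\big(\mathbb E\,\mathrm{Tr}\,w(\tilde\Gamma_1,\tilde\Gamma_2,\dots)\big)^2 .
$$

**Proof:** Let $w$ have $h$ factors. For block indices $\mathbf k=(k_1,\dots,k_h)$ at the $h$ positions between consecutive factors, let $w_{\mathbf k}$ be the corresponding product of blocks of the $\Gamma_a$. The trace of a Kronecker product is the product of the traces, so the left-hand side equals $\sum_{\mathbf k}(\mathbb E\,\mathrm{Tr}\,w_{\mathbf k})^2$.

By Wick's formula, $\mathbb E\,\mathrm{Tr}\,w_{\mathbf k}$ is a sum over pairings $\pi$ of the factors in which paired factors come from the same $\Gamma_a$. A pairing identifies the row positions, and also the column positions, of the two copies of $\Gamma_a$ in each pair. This divides the positions into classes, each of which carries a single index set $I$. The pairing contributes the product of $n_k$ over its classes if $\mathbf k$ is constant on every class, and zero otherwise.

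Fix two pairings $\pi,\pi'$. The sum over $\mathbf k$ of the product of their contributions factorizes over the classes of the join of the two partitions. Consider such a class, with index set $I$, that contains $f\ge1$ classes of $\pi$ and $f'\ge1$ classes of $\pi'$. Since $f+f'\ge2$, it contributes

$$
\sum_{k\in I}n_k^{f+f'}\le\nu(I)^{f+f'} .
$$

The total is therefore at most $\big(\sum_\pi\prod_{\text{classes of }\pi}\nu(I)\big)^2$. By Wick's formula, this is the right-hand side. **QED**

**Proposition 2.2** *If $G$ is standard Gaussian in $S^n$, then $\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle^2\le Cm_R$.*

**Proof:** Define the seminorm $\varphi(T)=\sup_{W\in\mathcal W}|\langle W,T\rangle|$. It suffices to bound $\mathbb E\varphi(T_G)$. Since $\mathbb E\,GPG=\frac12(\mathrm{Tr}(P)I+P)$, we have $\varphi(\mathbb ET_G)\le\frac12(s^2+s)\le s^2$.

Let $G'$ be an independent copy of $G$. Then $G_\pm=(G\pm G')/\sqrt2$ are independent standard Gaussian vectors in $S^n$, and

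$$
GPG-G'PG'=G_+PG_-+G_-PG_+ .
$$

Write $G_+=(\Gamma+\Gamma^T)/2$ and $G_-=(\Gamma'+\Gamma'^T)/2$ with independent Gaussian matrices $\Gamma,\Gamma'$. Extend each $W$ by zero to the skew-symmetric block diagonal matrices. On the space of all block diagonal matrices, the map $P\mapsto\mathcal D(\Gamma P\Gamma'^T)$ has matrix $T=\Gamma*\Gamma'$. Thus $T_G-T_{G'}$ expands into eight terms, each distributed as $T/4$. Jensen's inequality gives

$$
\mathbb E\varphi(T_G)\le s^2+\mathbb E\varphi(T_G-T_{G'})\le s^2+2\,\mathbb E\varphi(T).\tag{4}
$$

Divide the block indices into $L=\{k\mid k\le R^2\}$ and its complement $S$, and put $\nu=\nu(L)=\lceil\nu_R\rceil$. Lemma 2.1 and (2) give

$$
\mathbb E\|T_{LL}\|^{2q}\le\nu^2\big(C(\nu+q)\big)^{2q}.
$$

Taking $q=\nu$, we get $\mathbb E\|T_{LL}\|\le C\nu$. Also $|\langle W_{LL},T_{LL}\rangle|\le s\|T_{LL}\|$ for $W\in\mathcal W$. If $N\le R^2$, then $S$ is empty and the proof is complete.

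Otherwise, let $t=n_{R^2+1}$, so that $Rt\le\nu_R$. For $W\in\mathcal W$,

$$
|\langle W_{SS},T_{SS}\rangle|\le s^2\max_{k,l\in S}\|T_{kl}\| .
$$

Writing $W$ as a sum of positive operators of rank one and applying the Cauchy–Schwarz inequality, we also get

$$
\begin{aligned}
\langle W_{LS},T_{LS}\rangle^2&\le \mathrm{Tr}(W_{LL})\,\langle W_{SS},T_{LS}^TT_{LS}\rangle\\
&\le s^2\max_{l\in S}\|T_{Ll}\|^2+s^3\max_{l\ne l'\in S}\|T_{Ll}^TT_{Ll'}\| .
\end{aligned}
$$

The part $T_{SL}$ is treated in the same way. For $k,l,l'\in S$ with $l\ne l'$, Lemma 2.1 and (2) give

$$
\begin{aligned}
\mathbb E\|T_{kl}\|^{2q}&\le t^2\big(C(t+q)\big)^{2q},\\
\mathbb E\|T_{Ll}\|^{2q}&\le t^2\big(C(\nu+q)\big)^{2q},\\
\mathbb E\|T_{Ll}^TT_{Ll'}\|^{2q}&\le t^2\big(C(\nu+q)(t+q)\big)^{2q}.
\end{aligned}
$$

In the last line, the comparison matrix is $\tilde\Gamma_1^T\tilde\Gamma_2$, where the factors have $\nu$ rows and at most $t$ columns. Conditionally on $\tilde\Gamma_1$, its norm is at most $\|\tilde\Gamma_1\|$ times the norm of a Gaussian matrix with at most $t$ rows and columns.

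Take $q=\lceil t+\log(eN)\rceil$. Then $(N^2t^2)^{1/2q}\le C$, so taking the maxima costs only a constant factor. We obtain

$$
\mathbb E\varphi(T)\le C\Big(s(\nu+q)+s^2q+\sqrt{s(\nu+q)\cdot s^2q}\Big)\le C(s\nu+s^2q).
$$

Since $s^2t\le4R\nu_R$, this is at most $Cm_R$, and the result follows from (4). **QED**

We also need a way to return to $\Sigma_R$. Given $Y\in S^n$, choose $R$ leading orthonormal eigenvectors of $\mathcal D(Y^2)$, each supported in one block. Let $P$ be the projection onto their span, and put $\mathcal T(Y)=PYP\in\Sigma_R$.

**Proposition 2.3** *For $Y\in S^n$ and $X\in\Sigma_R$, we have $\|\mathcal T(Y)-X\|_F\le(1+\sqrt2)\|Y-X\|_F$.*

**Proof:** The projection $P$ maximizes $\|PY\|_F^2=\mathrm{Tr}(P\,\mathcal D(Y^2))$ among block diagonal projections of rank at most $R$. Let $Q$ be such a projection with $QX=X$. Then

$$
\|(I-P)Y\|_F\le\|(I-Q)Y\|_F\le\|Y-X\|_F .
$$

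Hence $\|Y-PYP\|_F^2=\|(I-P)Y\|_F^2+\|PY(I-P)\|_F^2\le2\|Y-X\|_F^2$. Now apply the triangle inequality. **QED**

The algorithm takes $\mathcal A$, $b$, the upper bound $R$ and a tolerance $\delta\ge0$. It starts from $X^0=0$ and sets

$$
\begin{aligned}
H^j&\in\arg\min\big\{\|H\|_{\mathcal K}\ \big|\ \|\mathcal A(X^j+H)-b\|\le\delta\big\},\\
X^{j+1}&=\mathcal T(X^j+H^j).
\end{aligned}\tag{5}
$$

Each step consists of one linear semi-definite program of polynomial size and one eigendecomposition. All steps use the same $m$ constraints.

**Theorem 2.1** *If $m\ge Cm_R$, then the following holds with probability at least $1-e^{-m/32}$. For all $X^*\in\Sigma_R$, $\delta\ge0$ and $b$ with $\|\mathcal A(X^*)-b\|\le\delta$, the iterates (5) satisfy*

$$
\|X^j-X^*\|_F\le2^{-j}\|X^*\|_F+\frac{20\,\delta}{\sqrt m},\qquad j\ge0 .
$$

**Proof:** Gordon's theorem [10] states that, for a closed subset $\mathcal S$ of the unit sphere and $u>0$,

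$$
\min_{E\in\mathcal S}\|\mathcal A(E)\|\ge\sqrt{m-1}-\mathbb E\max_{E\in\mathcal S}\langle G,E\rangle-u
$$

with probability at least $1-e^{-u^2/2}$. Let $\mathcal S$ be the intersection of $10\mathcal K$ with the sphere, and let $u=\sqrt m/4$. By Proposition 2.2, the right-hand side is at least $\sqrt m/2$ when $m\ge Cm_R$. On this event, by homogeneity,

$$
\|E\|_F\le\frac1{10}\|E\|_{\mathcal K}+\frac2{\sqrt m}\|\mathcal A(E)\|\qquad\text{for all }E\in S^n.\tag{6}
$$

Let $e_j=\|X^j-X^*\|_F$. The matrix $X^*-X^j$ lies in $\Sigma_{2R}$ and is feasible in (5). By Proposition 2.1,

$$
\|H^j\|_{\mathcal K}\le\|X^*-X^j\|_{\mathcal K}\le e_j .
$$

Hence $E=X^j+H^j-X^*$ satisfies $\|E\|_{\mathcal K}\le2e_j$ and $\|\mathcal A(E)\|\le2\delta$. By (6) and Proposition 2.3,

$$
e_{j+1}\le(1+\sqrt2)\Big(\frac{e_j}5+\frac{4\delta}{\sqrt m}\Big)\le\frac{e_j}2+\frac{10\,\delta}{\sqrt m}.
$$

The theorem follows by induction. **QED**

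The programs need not be solved exactly. The same argument shows that errors of size $\varepsilon$ in their objective values and residuals add $O(\varepsilon)$ to the bound.

**Corollary 2.1** *If $m\ge Cm_R$, then the following holds with probability at least $1-e^{-m/32}$. For every $b$ such that (3) has optimal value at most $R$, the optimal solution is unique, and (5) with $\delta=0$ converges to it linearly.*

**Proof:** The iterates depend only on $\mathcal A$, $b$ and $R$. By Theorem 2.1, they converge to every feasible point in $\Sigma_R$. **QED**

### 2.1 Examples and Comparisons

We compare (5) with trace minimization, and with the block version [17] of the log-det program of [7]:

$$
\min\Big\{\sum_{k=1}^N\log\det(X_{kk}+\alpha I)\ \Big|\ \mathcal A(X)=b,\ X\in S^n_+\Big\}.\tag{7}
$$

**Proposition 2.4** *Let $X^*\in S^n_+\cap\Sigma_R$ be fixed, and let $b=\mathcal A(X^*)$.*

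*(a) If $\mathrm{rank}(X^*)=R$ and $m<Rn-R(R-1)/2$, then almost surely $X^*$ does not minimize the trace on the feasible set of (3).*

*(b) If $m\ge2R(R+n_1)$, then almost surely $X^*$ is the unique optimal solution of (3), and the global minimizers $X_\alpha$ of (7) converge to $X^*$ as $\alpha\to0^+$.*

**Proof:** (a) The positive semi-definite matrices of rank $R$ form a manifold of dimension $Rn-R(R-1)/2>m$. On its tangent space at $X^*$, the trace and the $m$ constraint functionals are almost surely linearly independent. By the implicit function theorem, there are feasible points of smaller trace.

(b) The semi-algebraic cone $\Sigma_{2R}$ has dimension at most $2R(R+n_1)$, so almost surely it meets $\ker\mathcal A$ only at zero. This gives uniqueness. By compactness, it also gives a number $c$, depending on $\mathcal A$, with $\|H\|_F\le c\|\mathcal A(H)\|$ on $\Sigma_{2R}$.

Let $\mu_\alpha$ be the $(R+1)$-th largest eigenvalue of $\mathcal D(X_\alpha)$, or zero if $R=n$. Comparing $X_\alpha$ with $X^*$ in (7) gives

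$$
(1+\mu_\alpha/\alpha)^{R+1}\le(1+\|X^*\|/\alpha)^R ,
$$

so $\mu_\alpha\to0$. Let $P$ be a block diagonal projection onto $R$ leading eigenvectors of $\mathcal D(X_\alpha)$. Since $X_\alpha\succeq0$, we have $\|(I-P)X_\alpha\|_F^2\le n\mu_\alpha\|X_\alpha\|$.

Now take $H=PX_\alpha P-X^*$, for which $\mathcal A(H)=\mathcal A(PX_\alpha P-X_\alpha)$. We get $\|X_\alpha-X^*\|_F\le c'(\mu_\alpha\|X_\alpha\|)^{1/2}$, with $c'$ independent of $\alpha$. Hence $X_\alpha$ stays bounded and tends to $X^*$. **QED**

Part (b) is proved directly because the boundedness asserted in Theorem 2.1 of [17] can fail for general constraints. Take $n=N=3$ and the constraints $X_{13}=X_{23}=1$. At $X=xx^T$ with $x=(\alpha^{1/2},\alpha^{1/2},\alpha^{-1/2})^T$, the sum $\sum_k\log(1+X_{kk}/\alpha)$ is $2\log(1/\alpha)+O(1)$. On any bounded set of feasible points it is $3\log(1/\alpha)+O(1)$. The minimizers are therefore unbounded.

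The table gives the orders of the sufficient numbers of constraints in three cases. In the last row, the earlier method is entrywise $\ell_1$ minimization, and (5) attains the order of the number of parameters.

| Blocks | Global solution of (7) | Algorithm (5) | Earlier convex methods |
|---|---|---|---|
| One block | $Rn$ | $Rn$ | $Rn$ |
| $N$ blocks of size $d\ge N$, with $R=N$ | $Nd$ | $N^{3/2}d$ | $N^2d$ |
| $n$ blocks of size one, with $R\ge\sqrt n$ | $R^2$ | $R^2$ | $R^2\log(en/R)$ |

Theorem 2.1 does not require $X^*\succeq0$, so it also covers rectangular matrices $Y$ with partitioned rows and columns. The generalized rank of $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ is the sum of the ranks of the block rows and block columns of $Y$. Gaussian measurements of $Y$ become Gaussian measurements of this matrix after rescaling and padding with independent entries. The theorem thus applies to the block low-rank matrices with shared bases of [1].

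## 3 A Related Problem

We now ask whether an efficient method could use far fewer than $m_R$ constraints. Let $X^*$ be random and independent of $\mathcal A$, and consider the problem of estimating it from $\mathcal A$ and $b=\mathcal A(X^*)$.

An *estimator of degree $D$* is a measurable function $f(\mathcal A,b)$ whose entries, for each fixed $b$, are polynomials of degree at most $D$ in the entries of $A_1,\dots,A_m$. Its dependence on $b$ is unrestricted. Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms [16, 18], although a lower bound for them is not a lower bound for all such algorithms.

We begin with a general criterion. Let $x$ be a random vector in $\Re^p$ with all moments finite. Suppose that, for some $\lambda>0$, $\rho\ge1$ and an absolute constant $C_0\ge1$, it has the following properties:

(a) $\|\kappa_h(x)\|_F\le\rho\,(2h)^{C_0h}\lambda^{h/2}$ for all $h\ge1$.

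(b) Every two-sided flattening of $\kappa_h(x)$ has operator norm at most $(2h)^{C_0h}\lambda^{h/2}$.

(c) The event $\mathcal E=\{\|x\|^2\ge1/2,\ |\|x\|^2-1|\le C_0/\rho\}$ has probability at least $1/C_0$.

**Proposition 3.1** *Assume (a)–(c), and let $x^*$ have the law of $x/\|x\|$ conditioned on $\mathcal E$. Let $A$ be an independent $m\times p$ Gaussian matrix and let $b=Ax^*$. Then every estimator of degree $D\ge1$ satisfies*

$$
\mathbb E\|f(A,b)-x^*\|^2\ge1-(2D)^C\lambda(m+\rho^2).
$$

**Proof:** We may assume $\lambda\rho^2\le1$, since otherwise the claim is trivial. The vector $b$ is standard Gaussian and independent of $x^*$. We may write

$$
A=b\,x^{*T}+Z(I-x^*x^{*T}),
$$

where $Z$ is a Gaussian matrix independent of $(b,x^*)$. Fix $b$ and a scalar polynomial $f$ of degree at most $D$. We show that $f(A)$ is close in $L^2$ to a function of $Z$ alone.

*Step 1: a formula for $f(A)$.* For $v\in\Re^p$, let $\partial_{i,v}$ be the derivative with respect to the $i$-th row of $Z$ in the direction $v$. Put

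$$
L_v=\sum_ib_i\partial_{i,v}-\tfrac12\sum_i\partial_{i,v}^2 .
$$

For a unit vector $v$, let $\Pi_v$ be the conditional expectation that integrates out $\zeta=Zv$. Every polynomial $\psi$ on $\Re^m$ satisfies $\psi(b)=\mathbb E_\zeta\,(e^{b\cdot\nabla-\Delta/2}\psi)(\zeta)$. Therefore

$$
f(A)=(\Pi_{x^*}e^{L_{x^*}}f)(Z).\tag{8}
$$

Let $\Xi=(x,x\otimes x)$. Then $L_x=\langle\Xi,\boldsymbol\partial\rangle$, where $\boldsymbol\partial$ is the family of commuting operators

$$
\sum_ib_i\frac{\partial}{\partial Z_{ie}},\qquad-\frac12\sum_i\frac{\partial^2}{\partial Z_{ie}\partial Z_{ie'}},\qquad 1\le e,e'\le p .
$$

Each of them lowers the degree, so all power series in $\boldsymbol\partial$ below terminate.

Define $g=(\mathbb E\,e^{L_x})f$, using the unconditioned law of $x$. This is a polynomial in $Z$ of degree at most $D$. We write $\|\cdot\|_2$ for $L^2$ norms. The Hermite expansion gives $\mathbb E\|\nabla g\|^2\le D\|g\|_2^2$, and likewise for any polynomial of degree at most $D$. With the Cauchy–Schwarz inequality and induction, this yields

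$$
\mathbb E_Z\|\boldsymbol\partial^{\otimes a}g\|_F^2\le M^a\|g\|_2^2,\qquad M=D^2(\|b\|^2+m).\tag{9}
$$

On $\mathcal E$, put $\beta=1/\|x\|$ and $\Xi^*=(\beta x,\beta^2x\otimes x)$. Define the symmetric Appell tensors $\Xi^{[j]}$ by the formal identity

$$
\frac{e^{\langle\Xi,\theta\rangle}}{\mathbb Ee^{\langle\Xi,\theta\rangle}}=\sum_{j\ge0}\frac{\langle\Xi^{[j]},\theta^{\otimes j}\rangle}{j!}.
$$

Multiply by $e^{\langle\Xi^*-\Xi,\theta\rangle}$, substitute $\boldsymbol\partial$ for $\theta$, and apply the result to $g$. This gives

$$
e^{L_{\beta x}}f-g=\sum_{a=1}^D\langle\Omega_a,\boldsymbol\partial^{\otimes a}g\rangle,\qquad
\Omega_a=\sum_{i+j=a}\frac{(\Xi^*-\Xi)^{\otimes i}\otimes\Xi^{[j]}}{i!\,j!}.\tag{10}
$$

*Step 2: a second moment bound.* We claim that every fixed tensor $T$ satisfies

$$
\mathbb E\big[1_{\mathcal E}\langle\Omega_a,T\rangle^2\big]\le\big((2a)^C\lambda\big)^a\|T\|_F^2 .\tag{11}
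$$

The tensor $\Xi^{\otimes i}\otimes\Xi^{[j]}$ has $i$ *plain* positions and $j$ *Appell* positions. Split it into $2^a$ components by choosing, at each position, either the *single* component $x$ or the *double* component $x\otimes x$ of $\Xi$. On $\mathcal E$ we have $|\beta-1|\le|\beta^2-1|\le2C_0/\rho$. Thus $\Omega_a$ is a sum of at most $(a+1)2^a$ such components $U$, each multiplied by a scalar of absolute value at most $(2C_0/\rho)^i$. It suffices to show

$$
\|\mathbb E\,UU^T\|\le\rho^{2i}\big((2a)^C\lambda\big)^a ,\tag{12}
$$

where $U$ is regarded as a vector.

We use two standard expansions. By the diagram formula [9], $\mathbb E\,UU^T$ is a sum of products of joint cumulants. The sum runs over those partitions of the $2a$ positions in which no part consists only of Appell positions from one copy of $U$. To see this, differentiate $\exp(\Lambda(\theta+\theta'+\theta'')-\Lambda(\theta)-\Lambda(\theta'))$, where $\Lambda$ is the cumulant series of $\Xi$ and $\theta''$ marks the plain positions. By the Leonov–Shiryaev formula [12], a joint cumulant of products is the sum of products of cumulants of their factors, over the partitions of the factors that connect all the products.

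Suppose that $u$ of the $2a$ positions are double, so that there are $h=2a+u\le4a$ factors $x$. The two formulas express $\mathbb E\,UU^T$ as a sum of terms $\bigotimes_{B\in\sigma}\kappa_{|B|}(x)$, where $\sigma$ is a partition of these factors. Join two parts of $\sigma$ when they meet the same double position. Only those $\sigma$ occur for which no connected component consists only of Appell positions from one copy.

Call a part *one-sided* if it lies in one copy of $U$. A connected component with $u'$ double positions has at most $u'+1$ parts. If all of these parts are one-sided, then the component lies in one copy, so it contains a plain position. Hence $\sigma$ has at most $u+2i$ one-sided parts.

Operator norms multiply under tensor products. By (a) and (b), the term for $\sigma$ has norm at most

$$
(2h)^{C_0h}\lambda^{a+u/2}\rho^{u+2i}\le(8a)^{4C_0a}\lambda^a\rho^{2i}.
$$

There are at most $(4a)^{4a}$ partitions. This proves (12), and hence (11).

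*Step 3: the error of the estimator.* By (a)–(c),

$$
\|\mathbb Ex^*\|^2\le\|\mathbb E\,x^*x^{*T}\|\le2C_0\big(\|\kappa_1(x)\|^2+\|\kappa_2(x)\|\big)\le C\lambda\rho^2.\tag{13}
$$

The Gaussian Poincaré inequality in $\zeta=Zx^*$ then gives

$$
\|\Pi_{x^*}g-g\|_2^2\le\sum_i\mathbb E(\partial_{i,x^*}g)^2\le CD\lambda\rho^2\|g\|_2^2 .
$$

Since $\Pi_{x^*}$ is a contraction, (8)–(11) imply

$$
\|f(A)-g(Z)\|_2\le\Big(C\sum_{a=1}^D\big((2D)^C\lambda M\big)^{a/2}+\sqrt{CD\lambda\rho^2}\Big)\|g\|_2 .
$$

Put $\varepsilon^2=(2D)^C\lambda(\|b\|^2+m+\rho^2)$, with $C$ large enough. If $\varepsilon\le1/2$, it follows that $\|f(A)-g\|_2\le\varepsilon\|g\|_2\le2\varepsilon\|f(A)\|_2$.

Let $\xi$ be a coordinate of $x^*-\mathbb Ex^*$. Since $\mathbb E[\xi g(Z)]=0$, we get $|\mathbb E[\xi f(A)]|\le2\varepsilon\|\xi\|_2\|f(A)\|_2$. Therefore

$$
\mathbb E\big[(f(A)-\xi)^2\mid b\big]\ge(1-4\varepsilon^2)\,\mathbb E\xi^2 .
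$$

This inequality holds trivially if $\varepsilon>1/2$. Apply it to each coordinate of the estimator minus $\mathbb Ex^*$, sum over the coordinates, and average over $b$. The variances $\mathbb E\xi^2$ sum to $1-\|\mathbb Ex^*\|^2$, so (13) completes the proof. **QED**

Next, we construct a positive semi-definite matrix of low generalized rank to which the criterion applies.

**Proposition 3.2** *Let $J,d,R$ be positive integers with $\sqrt J\le R\le Jd$. There is a random $x\in S^{Jd}_+$, whose $J$ diagonal blocks of order $d$ have ranks summing to at most $R$, that satisfies (a)–(c) with*

$$
\rho\le\frac{2R}{\sqrt J},\qquad\lambda\le\frac4{Rd\sqrt J}.
$$

**Proof:** We first choose a vector $r=(r_1,\dots,r_J)$. If $R\ge J$, replace $R$ by $J\lfloor R/J\rfloor$, which loses at most a factor of two, and put $r_k=R/J$. If $R<J$, let $r$ be the sum of $R$ independent, uniformly chosen standard basis vectors of $\Re^J$. Set

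$$
\rho=\lceil R/\sqrt J\,\rceil\le2R/\sqrt J\le2d\sqrt J,\qquad\lambda=\rho/(R^2d).
$$

Given $r$, take independent Gaussian matrices $U_k$ of size $d\times r_k$ and $U'_k$ of size $r_k\times\rho$. Stack the products $U_kU'_k$ into a $Jd\times\rho$ matrix $V$, and put

$$
X=\frac{VV^T}{Rd\sqrt\rho}.
$$

Then $X\succeq0$ and $\sum_k\mathrm{rank}(X_{kk})\le R$.

*Step 1: the cumulants of $r$.* We claim that

$$
\|\kappa_q(r)\|_F\le q^q\rho,\quad\text{and every two-sided flattening of }\kappa_q(r)\text{ has norm at most }q^q.\tag{14}
$$

This is clear if $r$ is deterministic. Otherwise $\kappa_q(r)=R\,\kappa_q(e)$ for a uniform basis vector $e$. The tensor $\kappa_q(e)$ is a combination of tensor products of the moments $J^{-1}\sum_ke_k^{\otimes j}$, with coefficients of total absolute value at most $q^q$. Each moment has Frobenius norm $J^{-1/2}$, and its two-sided flattenings have norm $J^{-1}$. A product of two or more moments has Frobenius norm at most $J^{-1}$. Since $R<J$, this proves (14).

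*Step 2: property (a).* An entry of $(VV^T)^{\otimes h}$ is a sum of products of $2h$ entries of $V$. Let $\omega$ be the matching of these $2h$ positions that joins the two belonging to each copy of $VV^T$. Conditionally on $r$, Wick's formula gives a sum over two further perfect matchings: $\pi$ for the entries of the $U_k$, and $\tau$ for the entries of the $U'_k$.

Call the cycles of $\pi\cup\tau$ *row cycles*, and those of $\tau\cup\omega$ *column cycles*. Each of the $c(\tau)$ column cycles contributes a factor $\rho$. A row cycle with $j$ pairs of $\pi$ contributes $\sum_kr_kI_k^{\otimes j}$, where $I_k$ is the identity on block $k$, placed on each of these pairs.

Now average over $r$, and expand its moments into cumulants. This adds a sum over partitions $\sigma$ of the row cycles. The term for a triple $(\pi,\tau,\sigma)$ factorizes over the connected components into which the triple links the $h$ copies of $VV^T$. Consequently, $\kappa_h(VV^T)$ is the sum of the terms for connected triples. There are at most $(2h)^{3h}$ of these.

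The tensors $I_k^{\otimes j}$, $k=1,\dots,J$, are orthogonal and have norm $d^{j/2}$. The term for a triple therefore has Frobenius norm

$$
\rho^{c(\tau)}d^{h/2}\prod_{B\in\sigma}\|\kappa_{|B|}(r)\|_F\le h^hd^{h/2}\rho^{c(\tau)+|\sigma|}.\tag{15}
$$

Form a bipartite multigraph $\mathcal H$ whose vertices are the column cycles and the parts of $\sigma$. Its edges are the $h$ pairs of $\tau$, each joining its column cycle to the part that contains its row cycle. For a connected triple, $\mathcal H$ is connected, so $c(\tau)+|\sigma|\le h+1$. After division by $(Rd\sqrt\rho)^h$, the bound (15) is at most $h^h\rho\lambda^{h/2}$. This gives (a) for $X$.

*Step 3: property (b).* Divide the $h$ copies into two nonempty sides. For each connected triple, we must save a factor of order $\rho$ in the operator norm. There are three cases.

Suppose that a pair of $\pi$ crosses between the sides. Each side has an even number of positions, so a second pair of $\pi$ crosses as well. Record the block index and the coordinate within the block on the first pair, and the coordinate within the block on the second. The flattened term is a direct sum of $Jd^2$ matrices indexed by these data. By symmetry, they have equal Frobenius norms. The operator norm is thus at most the Frobenius norm divided by $d\sqrt J\ge\rho/2$.

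Suppose next that no pair of $\pi$ crosses, but some pair of $\tau$ does. Every row cycle and every column cycle crosses an even number of times. The crossing pairs of $\tau$ therefore form a nonempty subgraph of $\mathcal H$ with all degrees even. So $\mathcal H$ is not a tree, and $c(\tau)+|\sigma|\le h$ in (15).

Suppose finally that no pair crosses. Then each row cycle lies on one side. By connectedness, some part $B\in\sigma$ contains row cycles from both sides. For this part we use the second bound in (14) instead of the first, which saves the factor $\rho$. This proves (b) for $X$.

*Step 4: property (c).* We have $\mathrm{rank}(X)\le\rho$ and $\mathbb E\,\mathrm{Tr}X=\sqrt\rho$. Hence $\mu=\mathbb E\|X\|_F^2\ge1$, and $x=X/\sqrt\mu$ still satisfies (a) and (b).

Let $\bar x=x-\mathbb Ex$. Let $\mathrm{Id}$ be the identity operator on $S^{Jd}$, whose Frobenius norm is at most $Jd$. By (a) and (b),

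$$
\begin{aligned}
\mathrm{Var}\,\|\bar x\|_F^2&=\langle\mathrm{Id}\otimes\mathrm{Id},\kappa_4(x)\rangle+2\|\kappa_2(x)\|_F^2\le C(J^2d^2+\rho^2)\lambda^2,\\
\mathrm{Var}\,\langle\mathbb Ex,\bar x\rangle&\le C\rho^2\lambda^2 .
\end{aligned}
$$

Since $\rho\le2Jd$ and $Jd\lambda\le4/\rho$, we get $\mathrm{Var}\|x\|_F^2\le C/\rho^2$, while $\mathbb E\|x\|_F^2=1$. By the Paley–Zygmund inequality, $\|x\|_F^2\ge1/2$ with probability at least an absolute positive constant. Chebyshev's inequality now gives (c) for a large enough $C_0$. **QED**

We can now state the lower bound. For comparison, the zero estimator has error exactly $1$.

**Theorem 3.1** *For all block sizes, all $1\le R\le n$ and all $m\ge1$, there is a random $X^*\in S^n_+\cap\Sigma_R$, independent of $\mathcal A$ and with $\|X^*\|_F=1$, such that every estimator of degree $D\ge1$ satisfies*

$$
\mathbb E\,\|f(\mathcal A,\mathcal A(X^*))-X^*\|_F^2\ge1-(2D)^C\Big(\frac{m\log(eN)}{m_R}\Big)^{1/2}.
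$$

**Proof:** Choose $J\le\min\{N,R^2\}$ to maximize $Jn_J^2$, and put $d=n_J$. Since $n_k^2\le Jd^2/k$ for $k\le\min\{N,R^2\}$, we have $\nu_R^2\le Jd^2\log(eN)$.

If $d\sqrt J\ge R$, select $d$ coordinates in each of the first $J$ blocks. Otherwise, reset $(J,d)=(1,R)$ and select any $R$ coordinates. Every symmetric matrix supported on these $R$ coordinates lies in $\Sigma_R$. In both cases,

$$
\sqrt J\le R\le d\sqrt J,\qquad m_R\le2Rd\sqrt J\,\log(eN).
$$

Put $\theta=m/(Rd\sqrt J)$, so that $\theta\le2m\log(eN)/m_R$. We may assume $\theta\le1$, since otherwise the claim is trivial.

Apply Proposition 3.2 on the selected coordinates, with $R_0=\min\{R,\lceil\sqrt{mJ}\,\rceil\}$ in place of $R$. The resulting matrix lies in $S^n_+\cap\Sigma_R$, and $\rho^2\le16m$. Therefore

$$
\lambda(m+\rho^2)\le\frac{68\,m}{R_0d\sqrt J}\le68\max\Big\{\theta,\frac{\sqrt m}{dJ}\Big\}\le68\sqrt\theta ,
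$$

where the last step uses $d^2J^2\ge Rd\sqrt J$. The theorem follows from Proposition 3.1, applied in the Euclidean space $S^n$. **QED**

For example, let $R=N=d$ with all blocks of size $d$, so that $n=N^2$. Then $4n$ constraints determine the solution, while trace minimization needs order $n^{3/2}$ for solutions of rank $R$. Algorithm (5) succeeds with $Cn^{5/4}$ constraints. With $n^{5/4-\varepsilon}$ constraints, for any fixed $\varepsilon>0$, all estimators of degree $n^{o(1)}$ have error at least $1-o(1)$ for the distribution in Theorem 3.1.

## 4 Conclusion

Under Gaussian constraints, a generalized lowest rank solution of value at most $R$ can be found by a sequence of semi-definite programs from $O(m_R)$ constraints, with high probability (Theorem 2.1 and Corollary 2.1). Estimators of degree $D$ cannot improve on this number by more than a logarithmic factor and a fixed power of $2D$ (Theorem 3.1). The concave program (7) can identify the solution from polynomially fewer constraints (Proposition 2.4), so the lower bound is also evidence that it is hard to solve globally in that range.

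Three questions remain open. We have not derived the lower bound for all efficient algorithms from a standard complexity assumption. The programs in (5) have polynomial size but are large, and a faster method with the same uniform guarantee would be useful. We also do not know whether the reweighted iteration of [7], applied to (7), succeeds with $O(m_R)$ constraints.
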